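# Exact minimax estimation of a conditional extreme value index across a transversal change of sign in a Hall-type model

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Local estimation; max-domain of attraction; minimax risk; moment estimator; second order condition.

*MSC 2020:* Primary 62G32; secondary 62G05, 62C20.

**Abstract.** This paper considers regression with random covariates when the conditional extreme value index $\gamma$ changes sign, so that all three max-domains of attraction occur. We work in a Hall-type model that extends through $\gamma=0$, with Lipschitz log-quantiles and a covariate density bounded below. The index is Hölder of order $\beta>1$ on either side of a transversal zero set, where it may have a kink. The minimax risk in the uniform norm is shown to be asymptotic to an explicit constant times $(\ln\ln n/\ln n)^\beta$, in every dimension. The same holds for locating the boundary between bounded and heavy-tailed responses. By comparison, $n$ observations taken at the point of interest itself give a minimax risk of order $1/\ln n$. Both constants are attained by a local moment estimator with a data-driven threshold, which needs to know only $\beta$. If the two branches of $\gamma$ are uniformly analytic, a polynomial rate is attainable.

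**Résumé.** Nous étudions un indice des valeurs extrêmes conditionnel qui change de signe transversalement, dans un modèle de type Hall à log-quantiles lipschitziens et à densité des covariables minorée. Si l'indice est höldérien d'ordre $\beta>1$ de chaque côté de ses zéros, le risque minimax uniforme est équivalent à une constante explicite fois $(\ln\ln n/\ln n)^\beta$. Il est atteint par un estimateur local des moments.

## 1 INTRODUCTION

The sign of the extreme value index separates distributions with a power tail from short-tailed distributions with a finite endpoint. In regression this sign may depend on the covariate. Let $F(y;x)$ be the distribution function of a response $Y$ given a random covariate $X=x$, let $\overline F:=1-F$, and let $U(t;x)$ be the conditional quantile of order $1-1/t$. The conditional extreme value index $\gamma(x)$ is defined by

$$\lim_{t\to\infty}\frac{U(ty;x)-U(t;x)}{a(t;x)}=\int_1^y u^{\gamma(x)-1}du,\qquad y>0,\tag{1}$$

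for some positive function $a(.;x)$; see de Haan & Ferreira (2006).

Estimators of a real-valued $\gamma(x)$ were proposed by Daouia, Gardes, & Girard (2013), Stupfler (2013) and Goegebeur, Guillou, & Osmann (2014). The last two papers localize the moment estimator of Dekkers, Einmahl, & de Haan (1989). Such estimators are needed most when the sign really varies, as in a hazard map with bounded losses in some regions and power tails in others. One then wants to know how well the whole map can be estimated, and where the boundary between the regions lies. The limit theorems in these papers concern a fixed $x$ and do not answer either question.

An example shows what happens at the boundary. Goegebeur, Guillou, & Osmann (2014) simulate separately from Burr, strict Weibull and short-tailed models. The family

$$\overline F(y;x)=\big(1+\xi(x)y^{\tau_0}\big)_+^{-1/\xi(x)}\tag{2}$$

(Mudholkar, Srivastava, & Kollia, 1996) passes smoothly through these three types as $\xi$ crosses zero. Yet $\gamma=\xi/\tau_0$ for $\xi>0$ and $\gamma=\xi$ for $\xi<0$. If $\tau_0\ne1$, the index therefore has a kink. Its second order parameter is then $\rho=-|\xi|$, which vanishes at the boundary. Moreover $\rho=\gamma$ on all of $\{\xi\le0\}$, and this is the case that their theorems exclude.

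We first show that the kink is a general consequence of smooth dependence on the covariate (Theorem 1). We then consider a nonparametric Hall-type model containing (2), with $\gamma$ of Hölder smoothness $\beta>1$ on either side of a transversal zero set. Our main result, Theorem 3, gives the minimax risks for the map and for the boundary, with their constants. Both are of order $(\ln\ln n/\ln n)^\beta$. In the same model, a sample of size $n$ from $F(.;x)$ itself gives only the order $1/\ln n$ (Theorem 4). Here a random covariate improves the worst-case rate.

The estimator uses a particular property of the moment estimator, which is a sum of two terms estimating $\max(\gamma,0)$ and $\min(\gamma,0)$. In our model the smaller term, in absolute value, bounds the bias of both. We raise the threshold until one term is negligible, discard the covariate values where this never happens, and fill the gap by extrapolating from each side.

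Several ingredients have precedents. Slow convergence in the Gumbel domain goes back to Fisher & Tippett (1928), and its description by the reciprocal hazard to Smith (1987). The kink in (2) reflects the known fact that a power transformation rescales a positive index and preserves a negative one (Wadsworth, Tawn, & Jonathan, 2010). Without covariates, optimal and adaptive rates are given by Hall & Welsh (1984), Drees (1998), Carpentier & Kim (2015) and Boucheron & Thomas (2015). As in that literature, our lower bounds modify a tail far out. For positive conditional indices, Goegebeur, Guillou, & Stupfler (2015) obtain uniform rates, and Yang (2025) finds logarithmic losses of a different origin, caused by a common threshold. In ordinary regression, Donoho (1994) derives exact uniform risks from optimal recovery, and Gaïffas (2005) obtains logarithmic rates under a rapidly vanishing design density. Polynomial extrapolation of noisy analytic functions is studied by Demanet & Townsend (2019). We know of no earlier minimax result for a transition at which the second order parameter vanishes.

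Section 2 describes the transition and the model. Section 3 introduces the estimator and states its properties. Examples are given in Section 4, and the proofs are collected in Section 5.

## 2 THE TRANSITION BETWEEN DOMAINS OF ATTRACTION

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and distributed as $(X,Y)\in\mathbb R^p\times(1,\infty)$. One may think of $Y$ as the relative excess over a fixed level. Let $f(.;x)$ be its conditional density and $z^*(x)\le\infty$ the logarithm of its right endpoint. The reciprocal hazard of $\ln Y$ is $b(z;x):=\overline F(e^z;x)/(e^zf(e^z;x))$, so that

$$\overline F(e^z;x)=\exp\Big(-\int_0^z\frac{du}{b(u;x)}\Big),\qquad 0\le z<z^*(x).\tag{3}$$

A positive limit of $b(.;x)$ gives a power tail, and a zero of $b(.;x)$ gives an endpoint. Our first result describes the passage from one to the other.

**Theorem 1** *Let $p=1$. Let $b$ be defined on $[0,\infty)\times(-1,1)$, with $b$, $\partial_zb$, $\partial_xb$ and $\partial_x\partial_zb$ continuous, $b(0;x)>0$, and a finite limit $\kappa(x):=\lim_{z\to\infty}b(z;x)$. Let $F(.;x)$ be given by (3) up to the first zero of $b(.;x)$. Assume that $b(.;0)$ is positive, that $b(z;0)$ and $\partial_zb(z;0)$ tend to $0$ as $z\to\infty$, and that*

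$$\partial_xb(z;x)\to\sigma_0\in(0,\infty),\qquad \partial_x\partial_zb(z;x)\to0\qquad\text{as }(z,x)\to(\infty,0).$$

*Then (1) holds for $x$ near $0$, $\gamma(0)=0$, and $\gamma$ has right derivative $\sigma_0$ at $0$. For $\tau_0\in(0,\infty)$, it has left derivative $\tau_0\sigma_0$ if and only if $-\partial_z\ln b(z;0)\to\tau_0$. In that case $-\ln\overline F(.;0)$ is regularly varying with index $\tau_0$.*

Thus the ratio of the slopes is the Weibull exponent of the boundary law. Smoothness of $\gamma$ should accordingly be required on each side separately.

We now define the model. Put $\Omega:=[-2,2]^p$ and $I:=[-1,1]^p$, let $\|\cdot\|$ be the Euclidean norm, and fix constants $0<\tau<L$.

**Assumption $(\mathcal H)$** *There is a function $\kappa:\Omega\to[-L,L]$ such that, for every $x\in\Omega$, $1/L\le b(0;x)\le L$, $b(0;x)>\kappa(x)$, and*

$$\partial_zb(z;x)=-\alpha(z;x)\big(b(z;x)-\kappa(x)\big),\qquad 0\le z<z^*(x),\tag{4}$$

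*where $\tau\le\alpha\le L$ and $|\partial_z\alpha|\le L$.*

For $\kappa(x)>0$ this is a differentiated form of the condition $\overline F(y)=cy^{-1/\kappa}(1+O(y^{-\tau}))$ of Hall (1982). It remains meaningful for $\kappa(x)\le0$. The inequality $b(0;x)>\kappa(x)$ is automatic where $\kappa(x)<1/L$. Negative values of $\kappa$ are not determined by the distribution, and our assumptions only ask that some choice of $\kappa$ works.

The next condition controls the dependence on $x$. It allows the endpoint to move.

**Assumption $(\mathcal U)$** *For $t>1$ and $x,x'\in\Omega$, $|\ln U(t;x)-\ln U(t;x')|\le L\|x-x'\|\ln t$.*

**Assumption $(\mathcal G)$** *The covariate has a density that is at least $1/L$ on $\Omega$.*

For $\beta>1$ let $m:=\lceil\beta\rceil-1$. Write $\Sigma(\beta,M)$ for the set of $\phi\in C^m(\Omega)$ such that, for all unit vectors $u$,

$$|\partial_u^j\phi|\le L\quad(0\le j\le m),\qquad |\partial_u^m\phi(x)-\partial_u^m\phi(x')|\le M\|x-x'\|^{\beta-m}.$$

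**Assumption $(\mathcal S)$** *We have $\kappa\in\Sigma(\beta,M)$, and $\|\nabla\kappa\|\ge\sigma>0$ wherever $|\kappa|\le1/L$. There is $\lambda\in\Sigma(\beta,M)$ with $\gamma=\lambda$ on $\{\kappa<0\}$.*

Let $\mathcal P$ be the class of laws satisfying these four assumptions, and let $\Gamma:=\{x\in\Omega:\gamma(x)=0\}$. We take $L\ge L_0(p,\tau,\sigma)$, large enough for $\mathcal P$ to contain the laws of Section 5.6. Constants $c,C$ and all remainder terms are uniform over the class under consideration.

Put $\gamma_+:=\max(\gamma,0)$, $\gamma_-:=\min(\gamma,0)$, and

$$q(s;x):=\ln U(e^s;x),\qquad \eta:=\partial_sq,\qquad \zeta:=\partial_s\ln\eta,\qquad D:=\eta-\max(\kappa,0).$$

**Lemma 1** *Under $(\mathcal H)$, condition (1) holds, with $\gamma=\kappa$ if $\kappa\ge0$ and $L\kappa\le\gamma\le\tau\kappa$ if $\kappa<0$. The function $D(.;x)$ is decreasing, $|\zeta-\gamma_-|\le CD$, and*

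$$\frac{e^{-L|\kappa|s}}{1/D(0)+Ls}\le D(s)\le\frac{|\kappa|}{e^{\tau|\kappa|s}-1}\le\frac1{\tau s},\tag{5}$$

*where the third expression is read as $1/(\tau s)$ if $\kappa=0$.*

A sample reaches depths $s$ up to about $\ln n$. By (5), the tail is still far from its limit at that depth when $|\kappa|$ is of order $1/\ln n$.

To detect this from data, define

$$\varphi(u,v):=1-\frac12\Big(1-\frac{u^2}{v}\Big)^{-1}=\frac{v-2u^2}{2(v-u^2)}.$$

Let $\mu_t(s;x)$ be the $t$-th moment of $\ln Y-q(s;x)$, given $X=x$ and $\ln Y>q(s;x)$. The population versions of the two terms of the moment estimator are $\bar\gamma_+:=\mu_1$ and $\bar\gamma_-:=\varphi(\mu_1,\mu_2)$.

**Lemma 2** *Under $(\mathcal H)$, for all $s\ge0$ and $x\in\Omega$,*

$$|\bar\gamma_+-\gamma_+|+|\bar\gamma_--\gamma_-|\le CD,\qquad cD\le\min(\bar\gamma_+,|\bar\gamma_-|)\le CD.$$

## 3 THE LOCAL MOMENT ESTIMATOR AND MINIMAX PROPERTIES

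Choose a tolerance $\varepsilon_n$. Partition $\Omega$ into cubic *cells* of side $h_n$, and put

$$\frac{\varepsilon_n^2}{2\ln^2n}\le h_n\le\frac{\varepsilon_n^2}{\ln^2n},\qquad k_n:=\lceil\varepsilon_n^{-2}\ln^7n\rceil .$$

Consider a cell $J$ with centre $x_J$ that contains $N$ observations, with responses $Y_{(1)}\ge\dots\ge Y_{(N)}$. Set

$$M_k^{(t)}:=\frac1k\sum_{j=1}^k\big(\ln Y_{(j)}-\ln Y_{(k+1)}\big)^t,\qquad \hat\gamma_+(k):=M_k^{(1)},\qquad \hat\gamma_-(k):=\varphi\big(M_k^{(1)},M_k^{(2)}\big).$$

Their sum is the estimator of Goegebeur, Guillou, & Osmann (2014) with a uniform kernel and a random threshold. Call $J$ *accepted* if some $k\in[k_n,N/2]$ satisfies

$$\min\big(\hat\gamma_+(k),|\hat\gamma_-(k)|\big)\le\varepsilon_n,\tag{6}$$

and *rejected* otherwise. For an accepted cell, take the largest such $k$ and put $\hat\gamma_J:=\hat\gamma_+(k)+\hat\gamma_-(k)$.

**Theorem 2** *Assume $(\mathcal H)$, $(\mathcal U)$, $(\mathcal G)$ and $n^{-1/(8p+8)}\le\varepsilon_n=o(1/\ln n)$. Put $s_n:=\ln(n\varepsilon_n^{2p+2})-(2p+8)\ln\ln n$. For large $n$, with probability at least $1-1/n$, the following statements hold for all cells $J$.*

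*(i) If $J$ is accepted, then $|\hat\gamma_J-\gamma(x_J)|\le C\varepsilon_n$, $|\kappa(x_J)|>1/\ln n$, and $\hat\gamma_J$ has the sign of $\gamma(x_J)$.*

*(ii) If $|\kappa(x_J)|/(e^{\tau|\kappa(x_J)|s_n}-1)\le c\varepsilon_n$, then $J$ is accepted.*

It remains to fill in the rejected cells. Group the cells into cubic *blocks* of side $\ell_n$, taking $4/\ell_n$ and $\ell_n/h_n$ to be integers. A block is *heavy* if all its cells are accepted with $\hat\gamma_J>0$. It is *short* if all are accepted with $\hat\gamma_J<0$.

For $x$ in a rejected cell, take the heavy block whose centre is nearest to $x$. Let $P_+$ minimize $\max_J|\hat\gamma_J-P_+(x_J)|$ among polynomials of degree at most $m_n$, where $J$ runs over the cells of that block. Define $P_-$ in the same way from the nearest short block. Let $P$ be whichever of $P_+$ and $P_-$ has the larger gradient norm at $x$. Ties are broken by fixed measurable rules. For a cut-off $t_n\ge0$, put

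$$\hat\gamma_n(x):=\begin{cases}\max(P_+(x),0)+\min(P_-(x),0),&|P(x)|\ge t_n,\\[2pt] P(x)\,\|\nabla P_\pm(x)\|/\|\nabla P(x)\|,&|P(x)|<t_n,\end{cases}\tag{7}$$

where $\pm$ is the sign of $P(x)$. On an accepted cell put $\hat\gamma_n:=\hat\gamma_J$. Set the estimator to $0$ where it is undefined, and truncate it at $\pm\ln n$. The second line of (7) is needed only for the exact constants.

We use two losses: $\|\tilde\gamma-\gamma\|_I:=\sup_I|\tilde\gamma-\gamma|$, and the largest distance from the boundary at which the domain of attraction is misidentified,

$$\Lambda(\tilde\gamma):=\sup\big\{\min(1,\operatorname{dist}(x,\Gamma)):x\in I,\ \operatorname{sign}\tilde\gamma(x)\ne\operatorname{sign}\gamma(x)\big\},$$

with $\sup\emptyset:=0$. Define

$$w_n:=\frac{(\beta-1)\ln\ln n}{\tau\sigma\ln n},\qquad c_\beta:=\frac1{\beta(\beta-1)\cdots(\beta-m+1)},\qquad \Delta_n:=c_\beta Mw_n^\beta .$$

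**Theorem 3** *Let $\beta>1$, and let $\mathcal P$ be the class defined by $(\mathcal H)$, $(\mathcal U)$, $(\mathcal G)$ and $(\mathcal S)$. As $n\to\infty$,*

$$\inf_{\tilde\gamma}\sup_{\mathcal P}\mathbb E\|\tilde\gamma-\gamma\|_I\sim\Delta_n,\qquad\quad \inf_{\tilde\gamma}\sup_{\mathcal P}\mathbb E\,\Lambda(\tilde\gamma)\sim\frac{\Delta_n}{\sigma\max(1,\tau)},$$

*where the infima are over all estimators. Both are attained asymptotically by $\hat\gamma_n$ with*

$$\varepsilon_n=(\ln n)^{-\beta},\qquad \ell_n\sim1/\ln n,\qquad m_n=m,\qquad t_n=\varepsilon_n(\ln\ln n)^{\beta+1}.$$

The constants involve neither $p$ nor $L$, and the estimator uses none of $\tau$, $\sigma$, $M$ and $L$. The quantity $w_n$ is the worst-case half-width of the strip around $\Gamma$ in which the sample cannot determine $\gamma$ to the required accuracy. The risk $\Delta_n$ is the error of Taylor extrapolation over that distance.

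The next result shows that it is essential to use other covariate values.

**Theorem 4** *Suppose that one observes instead $n$ independent responses from $F(.;0)$. The minimax risk $\inf_{\tilde\gamma}\sup_{\mathcal P}\mathbb E|\tilde\gamma-\gamma(0)|$ is then of exact order $1/\ln n$.*

Finally, the optimal order does not require knowledge of $\beta$, and more smoothness restores a polynomial rate.

**Theorem 5** *Take $t_n=0$.*

*(i) Fix $B>1$, and let $\varepsilon_n=(\ln n)^{-B}$, $\ell_n\sim\ln\ln n/\ln n$ and $m_n=\lceil B\rceil-1$. For every $\beta\in(1,B]$,*

$$\sup_{\mathcal P}\mathbb E\|\hat\gamma_n-\gamma\|_I=O\big((\ln\ln n/\ln n)^\beta\big).$$

*(ii) Consider the laws in $\mathcal P$ for which $|\partial_u^j\kappa|$ and $|\partial_u^j\lambda|$ are at most $L^{j+1}j!$ on $\Omega$, for all $j$ and all unit vectors $u$. There are $c>0$ and a choice of $(\varepsilon_n,\ell_n,m_n)$, depending on the constants of the class, such that $\mathbb E\|\hat\gamma_n-\gamma\|_I=O(n^{-c})$ uniformly over these laws.*

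## 4 EXAMPLES

Assumption $(\mathcal U)$ follows from a simple condition:

$$b(.;x)\text{ extends to a nonincreasing function on }[0,\infty),\text{ and }|b(z;x)-b(z;x')|\le L\|x-x'\|.\tag{8}$$

Indeed $\partial_sq=b(q;x)$ and $q(0;x)=0$. Whenever $q(s;x)-q(s;x')$ is positive, its derivative is at most $L\|x-x'\|$. Hence it is at most $Ls\|x-x'\|$.

Let $b(z;x)=H(e^{-\tau_0z},x)$, where $H(v,x)$ is smooth on a neighbourhood of $[0,1]\times\Omega$, $\partial_vH>0$ and $H(1,x)>0$. Then $(\mathcal H)$ and (8) hold for suitable constants, with $\kappa=H(0,.)$ and $\alpha=\tau_0v\,\partial_vH/(H-\kappa)$. Let $v^*(x)$ be the zero of $H(.,x)$, which is smooth near $\{\kappa\le0\}$ by the implicit function theorem. On the short-tailed side $\gamma=-\tau_0v^*\partial_vH(v^*,x)$. So $(\mathcal S)$ holds for every $\beta$, with suitable constants, provided that $\nabla\kappa\ne0$ on $\Gamma$.

The family (2), with smooth $\xi>-1$ and conditioned on $Y>1$, is the case $H=(\xi+v)/\tau_0$. Here $\eta+\zeta-\gamma=(1-\tau_0)D$, which gives $\rho=-|\xi|$ for $\tau_0\neq1$.

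Another illustration of the kink is the density proportional to $(1+\xi y^2)_+^{-1/(2\xi)}$, $\xi<1$, which joins the Student, normal and symmetric beta laws. Its index is $\xi/(1-\xi)$ for $\xi>0$ and $2\xi/(1-2\xi)$ for $\xi<0$. The slopes have ratio $2$, the Weibull exponent of the normal law.

The lower bounds concern the nonparametric class $\mathcal P$, and they need not hold in a parametric subfamily. The upper bounds of Theorems 3 and 5 need transversality, so they do not cover an index that vanishes on an open set. The powers of $\ln n$ in $h_n$ and $k_n$ were chosen to simplify the proofs, and we make no claim about finite sample performance. The exponent in Theorem 5(ii) is not optimized.

## 5 PROOFS

We use von Mises' condition: if $(\overline F/f)'(y)\to\gamma$ as $y$ increases to the right endpoint, then (1) holds with index $\gamma$ (de Haan & Ferreira, 2006, Theorem 1.1.8). In our notation $(\overline F/f)'=b+\partial_zb$.

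### 5.1 Proof of Theorem 1

Choose $z_0$ and $x_0$ such that, for $|x|\le x_0$, we have $\partial_xb\ge\sigma_0/2$ when $z\ge z_0$ and $b>0$ when $z\le z_0$. Integrating $\partial_xb$ from $0$ to $x$ and letting $z\to\infty$ gives $\kappa(x)=\sigma_0x(1+o(1))$.

For small $x>0$, the function $b(.;x)$ is positive with a positive limit. By (3), $\overline F(.;x)$ is regularly varying and $\gamma(x)=\kappa(x)$. Von Mises' condition gives $\gamma(0)=0$.

For small $x<0$ the first zero $z^*=z^*(x)$ is finite, and von Mises' condition gives $\gamma(x)=\partial_zb(z^*;x)$. Since $b(.;0)>0$, we have $z^*\to\infty$ as $x\uparrow0$. Integrating in $x$,

$$0=b(z^*;0)+\sigma_0x(1+o(1)),\qquad \gamma(x)=\partial_zb(z^*;0)+o(x).$$

Therefore

$$\gamma(x)/x=-\sigma_0(1+o(1))\,\partial_z\ln b(z^*;0)+o(1),$$

which proves sufficiency. Conversely, if $\gamma(x)/x\to\tau_0\sigma_0>0$, the first zero is simple for all small $x<0$. It is then continuous in $x$ and takes all large values, so the same display proves necessity.

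Finally, by l'Hôpital's rule, the logarithmic derivative of $\int_0^zdu/b(u;0)$ tends to $\tau_0$. This gives the regular variation. ∎

### 5.2 Proof of Lemma 1

We drop $x$ and evaluate $\alpha$ at $q(s)$. By (3) and (4),

$$\eta=b(q),\qquad \zeta=-\alpha(\eta-\kappa),\qquad \eta'=-\alpha\eta(\eta-\kappa).\tag{9}$$

By (4), $b-\kappa$ stays positive. Hence $\eta$ decreases, $\max(\kappa,0)<\eta\le L$, and $-2L^2\le\zeta<0$. Also $D=\min(\eta,\eta-\kappa)$. For either sign of $\kappa$, (9) reads $D'=-\alpha D(D+|\kappa|)$. Consequently

$$\tau(1+|\kappa|/D)\le(1/D)'\le L(1+|\kappa|/D),$$

and integration gives (5).

Differentiating $\zeta$ yields $\zeta'=(\partial_z\alpha/\alpha-\alpha)\eta'$. So $\zeta$ has a limit $\zeta_\infty$, and $|\zeta-\zeta_\infty|\le(L/\tau+L)D$. By (9), $\zeta_\infty=0$ if $\kappa\ge0$, and $\zeta_\infty\in[L\kappa,\tau\kappa]$ otherwise. Since $b+\partial_zb=\eta+\zeta$ at $z=q(s)$, von Mises' condition gives $\gamma=\max(\kappa,0)+\zeta_\infty$. ∎

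### 5.3 Proof of Lemma 2

Fix $s$, let $V$ be standard exponential, and put

$$r(v):=\frac{\eta(s+v)}{\eta(s)}=\exp\int_0^v\zeta(s+u)du,\qquad W:=\int_0^Vr(v)dv,\qquad m_t:=\mathbb EW^t.$$

Then $\mu_t=\eta(s)^tm_t$, so $\bar\gamma_+=\eta(s)m_1$ and $\bar\gamma_-=\varphi(m_1,m_2)$. Since $e^{-2L^2v}\le r(v)\le1$,

$$0\le W\le V,\qquad c\le m_1\le1,\qquad c\le m_2-m_1^2\le m_2\le2.\tag{10}$$

The function $\varphi$ is Lipschitz on a fixed neighbourhood of the set of pairs satisfying (10).

We have $\bar\gamma_+=\int_0^\infty\eta(s+v)e^{-v}dv\in[\gamma_+,\eta(s)]$, so $|\bar\gamma_+-\gamma_+|\le D(s)$. By Lemma 1, $|r(v)-e^{\gamma_-v}|\le CD(s)v$. Hence

$$m_1=\frac1{1-\gamma_-}+O(D),\qquad m_2=\frac2{(1-\gamma_-)(1-2\gamma_-)}+O(D).$$

The leading terms also satisfy (10), and $\varphi$ maps them to $\gamma_-$. This proves the first inequality.

By Fubini's theorem,

$$2m_1^2-m_2=2\int_0^\infty\!\!\int_0^\infty r(u)\big[r(v)-r(u+v)\big]e^{-u-v}du\,dv,$$

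and the bracket equals $\int_v^{u+v}|\zeta(s+t)|r(t)dt$. By (9),

$$(\tau/L)e^{-L^2t}|\zeta(s)|\le|\zeta(s+t)|\le(L/\tau)|\zeta(s)|.$$

With (10), this shows that $|\bar\gamma_-|$ is comparable to $|\zeta(s)|$, and hence to $\eta(s)-\kappa$. Also $\bar\gamma_+$ is comparable to $\eta(s)$. Since $D=\min(\eta,\eta-\kappa)$, the second statement follows. ∎

### 5.4 Proof of Theorem 2

Write $\varepsilon=\varepsilon_n$ and $h=h_n$. For $X_i\in\Omega$ put $E_i:=-\ln\overline F(Y_i;X_i)$. Given the covariates, these are independent standard exponential variables, and $\ln Y_i=q(E_i;X_i)$. Within a cell $J$, order them as $E_{(1)}\ge\dots\ge E_{(N)}$ and evaluate all population quantities at $x_J$. For a given $k$ put

$$W_j:=\frac{q(E_{(j)})-q(E_{(k+1)})}{\eta(E_{(k+1)})},\qquad j\le k.$$

*Step 1: concentration.* With probability at least $1-1/n$, we have $\max_iE_i\le3\ln n$ and, for all $J$, all $k\in[k_n,N/2]$ and $t=1,2$,

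$$N\ge\frac{nh^p}{2L},\qquad \Big|E_{(k+1)}-\ln\frac Nk\Big|\le1,\qquad \Big|\frac1k\sum_{j\le k}W_j^t-m_t(E_{(k+1)})\Big|\le\frac{2\varepsilon}{\sqrt{\ln n}}.\tag{11}$$

The bound on the maximum fails with probability at most $n^{-2}$. By binomial Chernoff bounds, the first two inequalities in (11) fail with probabilities at most $e^{-\sqrt n}$ and $2e^{-ck}$.

Given $E_{(k+1)}=s$, the unordered $W_j$ are independent copies of the variable $W$ of Section 5.3. Truncation at $3\ln n$ does not affect them when $\max_iE_i\le3\ln n$, and by (10) it changes $m_t$ by $O(n^{-2})$. Hoeffding's inequality bounds the probability of a deviation $\varepsilon/\sqrt{\ln n}$ of the truncated average by $2\exp(-ck\varepsilon^2/\ln^5n)\le2e^{-c\ln^2n}$. There are at most $n$ cells and at most $n$ pairs $(J,k)$, so a union bound proves the claim. We work on this event.

*Step 2: approximation.* By $(\mathcal U)$, each $\ln Y_i$ in the cell differs from $q(E_i;x_J)$ by at most $Ch\ln n\le C\varepsilon^2/\ln n$. The same then holds for the order statistics. Put $c_0:=e^{-6L^2}/2$ and suppose that

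$$\eta(E_{(k+1)})\ge c_0\varepsilon.\tag{12}$$

The log-excesses divided by $\eta(E_{(k+1)})$ then differ from the $W_j$ by $O(\varepsilon/\ln n)$. By (11), $M_k^{(t)}/\eta^t=m_t+o(\varepsilon)$. By the Lipschitz property of $\varphi$,

$$\hat\gamma_\pm(k)=\bar\gamma_\pm(E_{(k+1)})+o(\varepsilon).\tag{13}$$

*Step 3: the stopping rule.* Decrease $k$ from $\lfloor N/2\rfloor$ until (6) holds or $k=k_n$. We claim that (12) holds for every $k$ visited. By (11), the first depth $E_{(k+1)}$ is at most $3$, and successive depths differ by at most $3$. Since $|\zeta|\le2L^2$, the first value of $\eta$ is at least $e^{-6L^2}/L\ge c_0\varepsilon$. If (12) holds at $k$ and (6) fails, then (13) gives $\eta(E_{(k+1)})\ge\bar\gamma_+\ge\varepsilon/2$. So (12) holds at $k-1$, which proves the claim.

By (13) and Lemma 2, every $k$ visited satisfies

$$cD(E_{(k+1)})-o(\varepsilon)\le\min\big(\hat\gamma_+(k),|\hat\gamma_-(k)|\big)\le CD(E_{(k+1)})+o(\varepsilon).\tag{14}$$

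If $J$ is accepted, then $D\le C\varepsilon$ at the selected depth. Lemma 2 and (13) give $|\hat\gamma_J-\gamma(x_J)|\le C\varepsilon$. This depth is at most $1+\ln n$. If $|\kappa(x_J)|\le1/\ln n$, then $D(0)\ge1/(2L)$ and (5) would give $D\ge c/\ln n$ there, a contradiction. Hence $|\gamma(x_J)|\ge\min(1,\tau)/\ln n$, and the estimated sign is correct. This proves (i).

If the search reaches $k_n$, then $E_{(k_n+1)}\ge s_n$ by (11). Under the condition in (ii), with $c$ small enough, (5) and (14) show that (6) holds there. ∎

### 5.5 Proofs of the upper bounds in Theorems 3 and 5

The estimator is truncated at $\pm\ln n$, so the complement of the event of Theorem 2 contributes $O(n^{-1}\ln n)$ to either risk. We work on that event. On an accepted cell $\kappa$ has constant sign, the estimated sign is correct, and the error is $O(\varepsilon_n)$.

The rejected cells are handled by the following lemma. Write $\ell=\ell_n$ and $\beta':=\min(\beta-1,1)$.

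**Lemma 3** *Suppose that all cells with $|\kappa(x_J)|\ge\kappa_n$ are accepted, that $\kappa_n+\ell$ is below a sufficiently small constant, and that $2pm_n^2h_n\le\ell$. Let $x\in I$ lie in a rejected cell.*

*(a) There are $G_+\ge\sigma$, $G_-\ge\tau\sigma$ and $d$, with $|d|=\operatorname{dist}(x,\Gamma)\le C(\kappa_n+\ell)$, such that*

$$\kappa(x)=G_+d+O(|d|^{1+\beta'}),\qquad \|\nabla\kappa(x)\|=G_++O(|d|^{\beta'}),$$

*and the same holds for $\lambda$ with $G_-$. In particular $\gamma(x)=\max(\kappa(x),0)+\min(\lambda(x),0)$.*

*(b) The centres of the nearest heavy and short blocks are at distances*

$$R_\pm\le\big(1+C(\kappa_n+\ell)^{\beta'}\big)\,|\kappa_n\mp\kappa(x)|/\sigma+C\ell.$$

*(c) If $T$ is a polynomial of degree at most $m_n$ with $|\kappa-T|\le\omega$ on that heavy block, then*

$$|P_+-T|\le C(4R/\ell)^{m_n}(\varepsilon_n+\omega)$$

*on the ball of radius $R\ge\ell$ about its centre. The same holds for $\lambda$, $P_-$ and the short block.*

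*Proof.* We have $|\kappa(x)|\le\kappa_n+L\sqrt p\,h_n$. Along the line through $x$ in the direction $\nabla\kappa(x)$, the slope of $\kappa$ at distance $t$ is at least $\sigma-Ct^{\beta'}$. This line therefore meets $\Gamma$ within distance $C(\kappa_n+\ell)$.

Let $x^\circ$ be a nearest point of $\Gamma$, and write $x-x^\circ=d\,\nabla\kappa(x^\circ)/G_+$ with $G_+:=\|\nabla\kappa(x^\circ)\|$. Since $\lambda/\kappa\in[\tau,L]$ on $\{\kappa<0\}$, the function $\lambda$ vanishes on $\Gamma$ near $x^\circ$. Its gradient at $x^\circ$ is a multiple of $\nabla\kappa(x^\circ)$, with a factor in $[\tau,L]$. Taylor's formula gives (a), with $G_-:=\|\nabla\lambda(x^\circ)\|$.

On the same line, take the nearest points where $\kappa=\pm(\kappa_n+L\sqrt p\,\ell)$. The blocks containing them are heavy and short, respectively. The slope bound gives (b).

By Theorem 2(i) and the definition of $P_+$, we have $|P_+-T|\le2(C\varepsilon_n+\omega)$ at the cell centres of the block. By Markov's polynomial inequality, each partial derivative of $P_+-T$ on the block is at most $2m_n^2/\ell$ times its supremum norm there. That norm is thus at most twice the maximum over the centres. Finally, a univariate polynomial of degree $m_n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^{m_n}$ for $|t|\ge1$. Applying this on lines through the centre of the block gives (c). ∎

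If $\varepsilon_n=(\ln n)^{-B}$ with $B>1$, then $s_n\sim\ln n$. Theorem 2(ii) allows

$$\kappa_n=\frac{(B-1)\ln\ln n+2\ln\ln\ln n}{\tau s_n}.\tag{15}$$

*Upper bounds in Theorem 3.* Here $B=\beta$, so $\kappa_n\sim\sigma w_n$, $\ell=o(w_n)$ and $\varepsilon_n=o(\Delta_n)$. Let $T$ be the Taylor polynomial of $\kappa$ of degree $m$ at the centre of the heavy block. The integral form of the remainder gives $|\kappa(x)-T(x)|\le c_\beta MR_+^\beta$, and we may take $\omega=C\ell^\beta$. By (b), $R_+\le3w_n$. With $R=3w_n$, the bound in (c) is $O((\ln\ln n)^m(\ln n)^{-\beta})=o(\Delta_n)$. Using the equivalence of norms on polynomials of fixed degree for the gradient, we obtain

$$|P_+(x)-\kappa(x)|\le c_\beta MR_+^\beta+o(\Delta_n),\qquad \|\nabla P_+(x)-\nabla\kappa(x)\|\le Cw_n^{\beta-1}.\tag{16}$$

The same holds for $P_-$, $\lambda$ and $R_-$. Both errors in the values are always $O(\Delta_n)$. Note that $\Delta_n=o(t_n)$ and $t_n=o(w_n)$.

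Suppose that $|P(x)|\ge t_n$. Then $|d|\ge ct_n$, so $P_+(x)$ and $P_-(x)$ both have the sign of $d$. If $d>0$, then $\hat\gamma_n(x)=P_+(x)$, $\gamma(x)=\kappa(x)$ and $R_+\le(1+o(1))w_n$. The error is at most $(1+o(1))\Delta_n$, and the sign is correct. The case $d<0$ is symmetric.

Suppose that $|P(x)|<t_n$. Then $|d|\le Ct_n$, so both $R_\pm$ are at most $(1+o(1))w_n$. By (a) and (16), $\|\nabla P_\pm(x)\|=G_\pm+O((\ln n)^{-c})$, and $t_n(\ln n)^{-c}=o(\Delta_n)$. Put $G:=\max(G_+,G_-)$ and $\Psi(v):=G_+\max(v,0)+G_-\min(v,0)$. It follows that

$$|P(x)-Gd|\le(1+o(1))\Delta_n,\qquad \hat\gamma_n(x)=\Psi(P(x)/G)+o(\Delta_n),\qquad \gamma(x)=\Psi(d)+o(\Delta_n).$$

Since $\Psi$ is $G$-Lipschitz, the error is again at most $(1+o(1))\Delta_n$. The estimator has the sign of $P(x)$. This can be wrong only if $|d|\le(1+o(1))\Delta_n/G$, and $G\ge\sigma\max(1,\tau)$. Both upper bounds follow.

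*Theorem 5(i).* By (15) and (b), $R_\pm\le C\ell$. Apply (c) to the Taylor polynomials of degree $\lceil\beta\rceil-1\le m_n$. By (a), the error is at most

$$|P_+(x)-\kappa(x)|+|P_-(x)-\lambda(x)|\le C(\ell^\beta+\varepsilon_n)=O(\ell^\beta).$$

*Theorem 5(ii).* Take a small fixed $\ell$, and $\varepsilon_n=n^{-c_1}$ with $0<c_1<\min(\tau\ell/2,1/(8p+8))$. Then $s_n\ge\frac12\ln n$, and Theorem 2(ii) allows $\kappa_n=\ell$. By (b), $R_\pm\le C_1\ell$, where $C_1\ge\sqrt p$ does not depend on $\ell$. The Taylor remainders of degree $m_n$, on the blocks and at $x$, are at most $L(LC_1\ell)^{m_n+1}$. Fix $\ell$ so small that $4LC_1^2\ell\le1/2$. By (a) and (c), the error is at most

$$C\big(2^{-m_n}+(4C_1)^{m_n}n^{-c_1}\big).$$

The choice $m_n=\lfloor c_1\ln n/(2\ln(4C_1))\rfloor$ makes this $O(n^{-c})$. ∎

### 5.6 Proof of the lower bounds in Theorem 3

Fix $\tau'\in(\tau,2\tau]$ and $\sigma'\in(\sigma,2\sigma]$. Let $X$ be uniform on $\Omega$ and put $\kappa_0(x):=\sigma'x_1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

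Take $\nu\in(0,1]$ and a function $\delta$ on $\Omega$ with $|\delta|\le\vartheta\nu$ and Lipschitz constant at most $\sigma'/2$. Define $b$ on $[0,\infty)$ by

$$\partial_zb=-\tau'\Big[b-\kappa_0-\delta\,\chi\Big(\frac{b-\max(\kappa_0,0)}{\nu}\Big)\Big],\qquad b(0;x)=2\sigma'+1.\tag{17}$$

Let $F_\delta(.;x)$ be given by (3) up to the first zero of $b(.;x)$.

**Lemma 4** *If $\vartheta$ is small enough, $F_\delta$ satisfies $(\mathcal U)$. It satisfies $(\mathcal H)$ with the function $\kappa^*:=\kappa_0+\delta$, and $\alpha=\tau'+O(\vartheta)$, $\partial_z\alpha=O(\vartheta)$. Its index is $\kappa^*$ where $\kappa^*\ge0$, and $\tau'\kappa^*$ elsewhere. The total variation distance between $F_\delta(.;x)$ and $F_0(.;x)$ is zero if $\delta(x)=0$. It is at most $e^{-s}$ whenever*

$$(1+\tau's)\,e^{\tau'|\kappa_0(x)|s}\le1/\nu.\tag{18}$$

*Proof.* For $\vartheta\le1/4$ the value $\kappa^*$ is an equilibrium of (17), so $b>\kappa^*$. Equation (4) holds with

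$$\alpha=\tau'\Big[1+\frac{\delta(1-\chi)}{b-\kappa^*}\Big],\qquad \partial_z\alpha=\tau'\alpha\delta\Big[\frac{\chi'}{\nu}+\frac{1-\chi}{b-\kappa^*}\Big].$$

Where $\chi\ne1$ we have $b-\kappa^*\ge\nu/4$, which gives the bounds on $\alpha$. At $b=0$ we have $\chi=1$ and $\partial_zb=\tau'\kappa^*$, which gives the index on the short-tailed side.

For small $\vartheta$, the right-hand side of (17) has $b$-derivative at most $-\tau'/2$ and is $2\tau'\sigma'$-Lipschitz in $x$. Hence $b$ is $4\sigma'$-Lipschitz in $x$, and (8) holds.

For $F_0$ we have $\alpha=\tau'$ and $D(0)\ge1$. The first inequality in (5), with $\tau'$ in place of $L$, and (18) show that $D\ge\nu$ up to depth $s$. There $\chi=0$, so the two solutions of (17) coincide. The two laws thus agree on a set of probability $1-e^{-s}$. ∎

*The extremal function.* Fix $\theta\in(0,1)$. Let $\psi_0\in C^m(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi_0^{(m)}(t)=\min(t,2)^{\beta-m}$ for $t\ge0$. Then $\psi_0(1)=c_\beta$, and $\psi_0^{(m)}$ has Hölder constant $1$ for the exponent $\beta-m$.

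On $[2,\infty)$ the function $\psi_0$ is a polynomial of degree $m$. So the derivatives of orders $m$ and $m+1$ of $\psi_0(1-\chi(\cdot/R))$ are $O(1)$ and $O(1/R)$, and the first of them has Hölder constant $O(R^{m-\beta})$. For large fixed $R$, the function $\psi:=\theta\psi_0\chi(\cdot/R)$ is therefore supported in $[0,R]$, has $\psi(1)=\theta c_\beta$, and $\psi^{(m)}$ has Hölder constant at most $1$.

*The two laws.* Put

$$w:=\frac{\theta(\beta-1)\ln\ln n}{\tau'\sigma'\ln n},\qquad \nu:=w^\beta\ln\ln n,\qquad A:=\frac{\theta M}{\max(1,\tau')}.$$

For each sign define

$$\kappa:=\kappa_0\pm Aw^\beta\psi(1-x_1/w),\qquad \tilde\kappa:=\kappa_0\pm\tilde Aw^\beta\psi(1+x_1/w),\qquad \lambda:=\tau'\tilde\kappa .$$

Since $\partial_1\kappa=\sigma'+o(1)$, the function $\kappa$ vanishes on a single hyperplane $x_1=x_\pm$, where

$$x_\pm=\mp(1+o(1))\,A\theta c_\beta w^\beta/\sigma'.$$

Choose $\tilde A$ so that $\tilde\kappa$ vanishes there too. As $x_\pm=o(w)$, we have $\tilde A=A(1+o(1))$. For large $n$, both $\kappa$ and $\lambda$ belong to $\Sigma(\beta,M)$ and $\|\nabla\kappa\|\ge\sigma$. Comparing slopes shows that $\tilde\kappa/\kappa\to1$ uniformly.

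Let $\kappa^*$ equal $\kappa$ on $\{\kappa\ge0\}$ and $\tilde\kappa$ elsewhere. Apply Lemma 4 to $\delta:=\kappa^*-\kappa_0$. This function vanishes for $|x_1|\ge w$ and has Lipschitz constant $o(1)$, and we may take $\vartheta=o(1)$. The resulting index is $\kappa$ on $\{\kappa\ge0\}$ and $\lambda$ elsewhere.

Assumption $(\mathcal H)$ also holds with $\kappa$ in place of $\kappa^*$. Indeed, on $\{\kappa<0\}$ this change multiplies $\alpha$ by $1+(\kappa-\kappa^*)/(b-\kappa)$. Since $b>0$ before the endpoint, this factor is $1+o(1)$ and its $z$-derivative is $o(1)$. Both laws therefore belong to $\mathcal P$.

*The laws cannot be distinguished.* For $|x_1|\le w$ and $s=\theta^{-1/2}\ln n$, the left-hand side of (18) is $O((\ln n)^{1+\sqrt\theta(\beta-1)})$, whereas $1/\nu=(\ln n)^{\beta-o(1)}$. So (18) holds for large $n$. The total variation distance between the two sample laws is at most $2n^{1-1/\sqrt\theta}\to0$.

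If two losses have sum at least $2\varrho$ for every value of an estimator, the larger of the two risks is consequently at least $\varrho(1-o(1))$.

*The losses.* Take $x_1=w/\ln\ln n$ if $\tau'\le1$, and $x_1=-w/\ln\ln n$ otherwise. At this point the two indices differ by $2\theta^2c_\beta Mw^\beta(1+o(1))$. This bounds the sum of the two uniform losses from below.

On the segment $(x_+,x_-)$ of the first coordinate axis, one index is positive and the other is negative. Let $\bar x$ be the supremum of the points of this segment where $\tilde\gamma\le0$, with $\bar x:=x_+$ if there are none. The two values of $\Lambda(\tilde\gamma)$ are at least $\bar x-x_+$ and $x_--\bar x$. Their sum is at least

$$x_--x_+=\frac{2\theta^2c_\beta Mw^\beta}{\sigma'\max(1,\tau')}(1+o(1)).$$

Letting $n\to\infty$, and then $\theta\uparrow1$, $\tau'\downarrow\tau$ and $\sigma'\downarrow\sigma$, proves both lower bounds. ∎

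### 5.7 Proof of Theorem 4

In Lemma 4 take $\tau'=2\tau$, $\sigma'=2\sigma$, a small fixed $\vartheta$, and $\nu=1/(3\tau'\ln n)$. Compare $\delta\equiv0$ with $\delta\equiv\vartheta\nu$. Both laws belong to $\mathcal P$, with affine $\kappa$ and $\lambda$, and their indices at $0$ differ by $\vartheta\nu$. At $x=0$, condition (18) holds with $s=2\ln n$. The two sample laws are therefore within total variation distance $1/n$, which gives the lower bound.

For the upper bound, use the ordinary moment estimator with $k=\lfloor\sqrt n\rfloor$, truncated at $\pm\ln n$. The concentration argument of Section 5.4 applies to this single sample with $\varepsilon=n^{-1/5}$. As the covariate does not vary, (13) holds without (12). The depth is at least $\frac12\ln n-1$, so Lemma 2 and (5) bound the error by $C/\ln n$ with probability at least $1-1/n$. ∎
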